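# On the (in)sufficiency of looped-functionals for stochastic pseudo-periodic, sampled-data and hybrid systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The looped-functional conditions of Briat and Seuret are equivalent to a discrete-time stability condition when the flow is deterministic. We ask what they certify for linear flows with multiplicative Wiener noise and Markovian switching, under deterministic ranged dwell-times. If the time derivative is simply replaced by the generator, the conditions are feasible exactly when the discrete-time inequality holds at those states whose next sample is not random. In particular, they accept every time-invariant Itô system whose state is observable through its noise matrices, stable or not. Bordering the matrix inequality with one extra block restores equivalence with the mean-square discrete-time condition. Scaling this correction by any factor smaller than one brings back the whole failure. For constant matrices, periodic impulses and observable noise of small intensity $\sigma$, the uncorrected conditions become feasible at polynomial degree at most $(1+o(1))\log(1/\sigma)/\log\log(1/\sigma)$. This bound is attained by antistable, nonresonant systems.

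**Keywords:** Looped-functionals, stochastic systems, sampled-data systems, Markov jump systems, sum of squares.

## 1. Introduction

A looped-functional takes the same value at both ends of a sampling interval and need not be positive. It turns a discrete-time Lyapunov inequality into conditions that are affine in the flow matrix [2, 3]. Briat and Seuret [1] proved that nothing is lost in this conversion for deterministic linear pseudo-periodic systems, and Briat [4] proved equivalence with clock-dependent Lyapunov functions. The functional of [1] is quadratic in the current state, the previous sample and the *next* sample, as are the boundary terms of the "two-sided" functionals of [7].

For random flows, exact clock-dependent conditions are known [5, 6], and they involve no future state. Looped-functionals have also been used, both for Markov jump systems [9] and, in one-sided and two-sided form, for Itô systems [8]. The next sample is not adapted, however, and it is classical that Itô's formula changes for anticipating processes [10]. This shows that the deterministic proof does not carry over. It does not tell us whether the resulting matrix inequalities are wrong, what they certify, or how to correct them without discarding the next sample. To our knowledge, these questions have not been studied.

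We answer them for the functional of [1]. We place the uncorrected conditions in a family indexed by $\gamma\in(0,\infty]$, where $1/\gamma$ weights a correction term, and we decide feasibility for every $\gamma$. For $\gamma\le1$ the conditions are equivalent to the mean-square discrete-time condition. For $\gamma>1$ they ignore every initial state whose next sample is random. Necessity for $\gamma\le 1$ is close to [5, Theorems 5 and 6]. The new points are sufficiency with the next sample present, the characterization for $\gamma>1$, and the degree at which false certificates appear. We make no claim about individual published criteria, which use their own restricted functionals. Remark 3.2 gives a sufficient test for a functional of the present form to be safe.

**Outline:** Section 2 introduces the systems and the conditions, and Section 3 states the main result. Section 4 specializes it, and Section 5 treats polynomial solutions. The two longer proofs are in the appendices.

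**Notations:** We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\succ$ and $\succeq$ for their usual order, $|\cdot|$ for the Euclidean norm, and $\mathrm{He}(A)=A+A^\top$. Quadratic forms are identified with their matrices. The $n\times n$ blocks of $Z\in\mathbb S^{3n}$ are $Z^{ab}$, and $E_1,E_2,E_3$ are the block columns of $I_{3n}$.

## 2. Definitions

Fix $0<T_{min}\le T_{max}<\infty$. Let $\mathbb T=[T_{min},T_{max}]$ and $\mathcal D=\{(\tau,\theta):\theta\in\mathbb T,\ 0\le\tau\le\theta\}$. Let $W_1,\dots,W_m$ be independent Wiener processes. Let $r$ be an independent Markov chain on $\{1,\dots,N\}$ with generator $(\pi_{ij})$, and put $\mathcal J_i=\{j\ne i:\pi_{ij}>0\}$.

**Definition 2.1.** Given continuous seed functions $A_i,B_{il}:\mathcal D\to\mathbb R^{n\times n}$ and a matrix $J$, a *stochastic pseudo-periodic system* is

$$
\begin{aligned}
dx&=A_{r(t)}(t-t_k,T_k)\,x\,dt+\sum_{l=1}^m B_{r(t)l}(t-t_k,T_k)\,x\,dW_l,\qquad t\in[t_k,t_{k+1}),\\
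x(t_k)&=Jx(t_k^-),
\end{aligned}\tag{1}
$$

where the times $t_k$ are deterministic and $T_k=t_{k+1}-t_k\in\mathbb T$.

We work on one interval of length $\theta$, in local time $\tau$. The previous sample is $z$, so that $x(0)=Jz$. The next sample is $x(\theta)$, taken before the jump. Expectation given $r(0)=i$ and $z$ is written $\mathbb E_{i,z}$. The generator acts on families $f=(f_i(\tau,x))_i$ by

$$
(\mathcal Lf)_i=\partial_\tau f_i+\nabla_xf_i^\top A_ix+\frac12\sum_l (B_{il}x)^\top\nabla_x^2f_i\,B_{il}x+\sum_j\pi_{ij}f_j .
$$

All moments of $x$ are finite, so Dynkin's formula applies to polynomials in $x$ whose coefficients are $C^1$ in $\tau$.

**Definition 2.2 (Discrete-time increment).** For $P_1,\dots,P_N\succ0$, define $F_i(\theta)\in\mathbb S^n$ by

$$z^\top F_i(\theta)z=\mathbb E_{i,z}\big[x(\theta)^\top P_{r(\theta)}x(\theta)\big]-z^\top P_iz .$$

Suppose that $F_i(\theta)\prec0$ for all $i$ and all $\theta\in\mathbb T$. By compactness and the Markov property, $\mathbb E[x(t_k^-)^\top P_{r(t_k)}x(t_k^-)]$ then decays geometrically. Hence (1) is mean-square exponentially stable for every admissible sequence $\{t_k\}$.

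**Definition 2.3 (Silent subspace).** The subspace $\mathcal N_i(\theta)$ consists of the initial values $x(0)$ for which, given $r(0)=i$, the vector $x(\theta)$ is almost surely constant.

To describe this subspace, let $M_i(\tau,\theta)$ solve

$$\partial_\tau M_i+M_iA_i+\sum_j\pi_{ij}M_j=0,\qquad M_i(\theta,\theta)=I.\tag{2}$$

Then $\hat y(\tau)=M_{r(\tau)}x(\tau)$ is a martingale, namely the conditional expectation of the next sample. In mode $i$, set

$$b_l=M_iB_{il}x,\qquad c_j=(M_j-M_i)x,\qquad x^\top\Gamma_ix=\sum_l|b_l|^2+\sum_{j\in\mathcal J_i}\pi_{ij}|c_j|^2 .\tag{3}$$

Equation (2) says that $(\partial_\tau M_i+M_iA_i)x=-\sum_{j\in\mathcal J_i}\pi_{ij}c_j$. It follows that $(\mathcal L|Mx|^2)_i=x^\top\Gamma_ix$, and so

$$\mathbb E|x(\theta)|^2-|\mathbb Ex(\theta)|^2=\mathbb E\int_0^\theta x^\top\Gamma_{r}x\,d\tau .\tag{4}$$

Thus $x(0)\in\mathcal N_i(\theta)$ if and only if the vectors $b_l$ and $c_j$, $j\in\mathcal J_{r(\tau)}$, vanish along the trajectory, almost surely and for almost every $\tau$.

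We now introduce the conditions. Let $\xi=(x,z,y)\in\mathbb R^{3n}$, where $y$ stands for the next sample. We apply $\mathcal L$ to forms in $\xi$ by holding $z$ and $y$ fixed. With $\bar A_i=\mathrm{diag}(A_i,0,0)$ and $\bar B_{il}=\mathrm{diag}(B_{il},0,0)$, this gives

$$(\mathcal LZ)_i=\partial_\tau Z_i+\mathrm{He}(Z_i\bar A_i)+\sum_l\bar B_{il}^\top Z_i\bar B_{il}+\sum_j\pi_{ij}Z_j .$$

The unknowns are a scalar $\varepsilon>0$, a matrix $K\succeq0$ in $\mathbb S^n$, and functions $Z_i:\mathcal D\to\mathbb S^{3n}$ that are continuous together with $\partial_\tau Z_i$. As in [1], let $Y_1(z,y)=(Jz,z,y)$ and $Y_2(z,y)=(y,z,y)$. Since the mode may change during the interval, the looping condition is

$$Y_2^\top Z_j(\theta,\theta)Y_2=Y_1^\top Z_i(0,\theta)Y_1\qquad\text{for all } i,j\text{ and all }\theta\in\mathbb T.\tag{5}$$

With $\Delta_i=J^\top P_iJ-P_i$, define

$$
\begin{aligned}
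\Lambda_i&=\mathrm{diag}\Big(\theta(\mathcal LP)_i,\ \ \varepsilon I+\Delta_i-(\theta-\tau)\textstyle\sum_j\pi_{ij}\Delta_j,\ \ K\Big)+(\mathcal LZ)_i,\\
G_i&=Z_i^{33}(0,\theta)-Z_i^{33}(\tau,\theta)+(\theta-\tau)K,\\
C_i&=\Big[\ \big(E_1B_{il}^\top Z_i^{13}\big)_{l=1,\dots,m}\quad\big(\pi_{ij}(Z_j-Z_i)E_3\big)_{j\in\mathcal J_i}\ \Big],\\
\mathcal G_i&=\mathrm{diag}\Big(I_m\otimes G_i,\ (\pi_{ij}G_j)_{j\in\mathcal J_i}\Big).
\end{aligned}
$$

**Definition 2.4.** For $0<\gamma<\infty$, the conditions $\mathcal C(\gamma)$ consist of (5) and

$$\begin{bmatrix}\Lambda_i&C_i\\ C_i^\top&-\gamma\,\mathcal G_i\end{bmatrix}\preceq0\qquad\text{on }\mathcal D,\quad i=1,\dots,N.\tag{6}$$

For $\gamma=\infty$, we read (6) as $\Lambda_i\preceq0$, and one may then take $K=0$. We call $\mathcal C(\infty)$ the *formal conditions*.

The formal conditions are those of [1, Theorem 4.1(b)] with the generator in place of the derivative along the flow. All the conditions $\mathcal C(\gamma)$ are linear in $(P,Z,K,\varepsilon)$, affine in the $A_i$, and free of transition matrices. When $\mathcal G_i\succ0$, passing from $\mathcal C(\infty)$ to $\mathcal C(\gamma)$ adds the correction $\gamma^{-1}C_i\mathcal G_i^{-1}C_i^\top$ to $\Lambda_i$.

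## 3. Main result

**Theorem 3.1.** *Let $P_1,\dots,P_N\succ0$ and $\gamma\in(0,\infty]$ be given, and consider the following statements.*

- **(a)** *$F_i(\theta)\prec0$ for all $i$ and all $\theta\in\mathbb T$.*
- **(a′)** *$z^\top F_i(\theta)z<0$ for all $i$, all $\theta\in\mathbb T$ and all $z\neq0$ such that $Jz\in\mathcal N_i(\theta)$.*
- **(b)** *The conditions $\mathcal C(\gamma)$ are feasible.*
- **(c)** *The conditions $\mathcal C(\gamma)$ have a solution in which the $Z_i$ are polynomials in $(\tau,\theta)$, (5) holds for all real $\theta$, and (6) is strict.*

*If $\gamma\le1$, then (a), (b) and (c) are equivalent. If $\gamma>1$, then (a′), (b) and (c) are equivalent.*

*Proof.* See Appendix A. ∎

Without randomness, $\mathcal N_i(\theta)=\mathbb R^n$ and both cases reduce to the equivalence in [1]. At the other extreme, suppose that $\mathcal N_i(\theta)\cap\operatorname{im}J=\{0\}$ for all $i$ and $\theta$. Then (a′) concerns only $z\in\ker J$, where $z^\top F_iz=-z^\top P_iz<0$. The conditions with $\gamma>1$ are therefore feasible for every choice of the $P_i$.

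The functional responsible is $-\tau|M_ix-y|^2$. It vanishes at both ends of the interval, so its true increment is zero. With $y$ held fixed, however, its generator is $-|M_ix-y|^2-\tau x^\top\Gamma_ix$. A large multiple of it supplies as much false dissipation as desired along any random trajectory.

**Remark 3.2 (Safe functionals).** A solution of the formal conditions with all $C_i\equiv0$ also solves $\mathcal C(1)$. Indeed, the last diagonal block of $\Lambda_i\preceq0$ then reads $\partial_\tau Z_i^{33}+K\preceq0$, which gives $G_i\succeq0$. This covers functionals that do not involve $y$. It also covers mode-independent functionals when there is no Wiener noise.

**Remark 3.3 (Deterministic certificates survive the correction).** Let $N=1$, and let $(P,Z,\varepsilon)$ solve the noise-free conditions with strict inequality. For small $\kappa>0$, the choice $K=\kappa I$ keeps $\Lambda\prec0$ and gives $G\succeq\kappa\theta I$. Hence the same $(P,Z,\varepsilon)$ solves $\mathcal C(1)$ for all sufficiently small $B_l$. The terms containing the next sample need not be removed.

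## 4. Applications

In every case below, $\mathcal C(1)$ is equivalent to (a) and implies mean-square stability. To find what the formal conditions certify, it remains to compute the silent subspace.

### 4.1. Application to pseudo-periodic systems with impulses

Let $N=1$. Let $\Phi$ be the noise-free transition matrix, defined by $\partial_\tau\Phi=A\Phi$ and $\Phi(0,\theta)=I$, and put $\Psi(\theta)=\Phi(\theta,\theta)$.

**Corollary 4.1.** *For $P\succ0$ and $\gamma\in(1,\infty]$, the conditions $\mathcal C(\gamma)$ are feasible if and only if*

$$z^\top\big(J^\top\Psi(\theta)^\top P\Psi(\theta)J-P\big)z<0$$

*for all $\theta\in\mathbb T$ and all $z\ne0$ such that $B_l(\tau,\theta)\Phi(\tau,\theta)Jz=0$ for every $l$ and every $\tau\in[0,\theta]$.*

*Proof.* Here $M=\Psi\Phi^{-1}$ is invertible. If $x(0)\in\mathcal N(\theta)$, then (4) gives $B_lx(\tau)=0$ almost surely for almost every $\tau$. Taking expectations gives $B_l\Phi x(0)=0$ almost everywhere, hence everywhere by continuity. Conversely, if $B_l\Phi x(0)\equiv0$ for all $l$, then $\Phi x(0)$ solves the stochastic equation, so $x(0)$ is silent. Now apply Theorem 3.1. ∎

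### 4.2. Application to impulsive and sampled-data systems

For constant matrices, the proof above shows that $\mathcal N(\theta)$ is the unobservable subspace of the pair $(\mathrm{col}(B_l),A)$.

**Corollary 4.2.** *Let $N=1$, let $A$ and the $B_l$ be constant, and let $(\mathrm{col}(B_l),A)$ be observable. Then $\mathcal C(\gamma)$ is feasible for every $\gamma\in(1,\infty]$, every $J$, every $P\succ0$ and every range $\mathbb T$.*

**Remark 4.3.** Consider the plant $dx_p=(A_px_p+A_uu)\,dt+(B_px_p+B_uu)\,dW$ with held input $u=Lx_p(t_k)$. It has the form (1) with

$$A=\begin{bmatrix}A_p&A_u\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}B_p&B_u\\0&0\end{bmatrix},\qquad J=\begin{bmatrix}I&0\\L&0\end{bmatrix}.$$

If $B_p+B_uL$ is invertible, then $\mathcal N(\theta)\cap\operatorname{im}J\subset\ker B\cap\operatorname{im}J=\{0\}$, and the formal conditions are feasible. For invertible $B_p$, they therefore accept the gain $L=0$ however unstable $A_p$ is.

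### 4.3. Application to randomly switched systems

**Corollary 4.4.** *Let all the matrices $A_i,B_{il}$ be constant and let the chain be irreducible. Let $O$ be the matrix obtained by stacking all the $A_j-A_1$ and all the $B_{jl}$. Then every $\mathcal N_i(\theta)$ equals the unobservable subspace of $(O,A_1)$. If this pair is observable, then $\mathcal C(\gamma)$ is feasible for every $\gamma\in(1,\infty]$, every $J$, all $P_i\succ0$ and every $\mathbb T$.*

*Proof.* On the unobservable subspace, all modes have the same drift and no noise, and this drift leaves the subspace invariant. Hence the subspace is silent.

Conversely, suppose that $x(\theta)=c$ almost surely. Condition on the path of $r$, and let $\Phi_r$ be the noise-free transition matrix along it. The argument of Corollary 4.1, applied with piecewise constant coefficients, shows that almost every path satisfies

$$\Phi_r(\theta)x(0)=c,\qquad\sum_l\int_0^\theta|B_{r(\tau)l}\Phi_r(\tau)x(0)|^2d\tau=0 .$$

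For each admissible sequence of modes, the holding times have a positive density on a simplex, and both left-hand sides are continuous in them. The identities therefore hold on the closed simplex. By irreducibility, this includes the path that spends time $s$ in mode $1$, then time $\theta-s$ in mode $j$, and no time in other modes. Thus

$$e^{A_j(\theta-s)}e^{A_1s}x(0)=c,\qquad B_{jl}e^{A_1s}x(0)=0\qquad(0\le s<\theta).$$

Differentiating the first identity in $s$ gives $(A_j-A_1)e^{A_1s}x(0)=0$. So $x(0)$ is unobservable, and Theorem 3.1 gives the last claim. ∎

Wiener noise is thus not needed for the failure. Two communicating modes with $A_2-A_1$ invertible suffice, once the functional is allowed to depend on the mode.

## 5. Computational considerations

Both cases of Theorem 3.1 carry over to sum of squares (SOS) programs of the kind used in [1, Section 5]. Put $g_1=\tau(\theta-\tau)$ and $g_2=(T_{max}-\theta)(\theta-T_{min})$.

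**Proposition 5.1.** *Suppose that the seed functions are polynomials. Then $\mathcal C(\gamma)$ is feasible if and only if it has a polynomial solution for which each matrix in (6) has the form $-\Sigma_0-g_1\Sigma_1-g_2\Sigma_2$, with SOS matrices $\Sigma_0,\Sigma_1,\Sigma_2$.*

*Proof.* We use the following theorem of Scherer and Hol [12]. Suppose that $R-\tau^2-\theta^2=s_0+s_1g_1+s_2g_2$ for some $R$ and some SOS polynomials $s_0,s_1,s_2$. Then every symmetric polynomial matrix that is positive definite on $\{g_1\ge0,g_2\ge0\}$ equals $\Sigma_0+g_1\Sigma_1+g_2\Sigma_2$ with SOS matrices.

Here that set is $\mathcal D$. The quadratic polynomial $R-\tau^2-\theta^2-4g_1-4g_2$ has leading part $3\tau^2-4\tau\theta+3\theta^2$, so it is SOS for large $R$. Apply the theorem to the strict solution in Theorem 3.1(c). The converse is immediate. ∎

False certificates do not require a high degree. The next one is affine, and it uses the product $(x-Jz)^\top(x-y)$ familiar from two-sided functionals [7].

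**Proposition 5.2.** *Let $N=1$ and let the matrices be constant. Put $\mathcal B=\sum_lB_l^\top B_l$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{im}J)^\perp$. Assume that*

$$\theta\mathcal B+\tfrac12\Pi\succ6\theta^2A^\top A\qquad\text{for all }\theta\in\mathbb T.\tag{7}$$

*Then, for every $P\succ0$, the formal conditions hold with $Z=\lambda Z_0$ for large $\lambda$, where*

$$\xi^\top Z_0\xi=(\theta-\tau)|x-Jz|^2-\tau|x-y|^2-2\theta\,(x-Jz)^\top(x-y).$$

*If $\ker\mathcal B\cap\operatorname{im}J=\{0\}$, then (7) holds whenever $T_{max}$ is small enough.*

*Proof.* Put $p=x-Jz$ and $q=x-y$. The form vanishes when $\tau=0$ and $p=0$, and also when $\tau=\theta$ and $q=0$. Hence (5) holds. Direct calculation gives

$$\xi^\top(\mathcal LZ_0)\xi=-|p+\tau Ax|^2-|q+(\tau+\theta)Ax|^2+\big(\tau^2+(\tau+\theta)^2\big)|Ax|^2-(\theta+2\tau)x^\top\mathcal Bx .$$

We have $|p+\tau Ax|^2\ge\frac12|p|^2-\theta^2|Ax|^2$ and $|p|^2\ge x^\top\Pi x$. The expression is therefore at most $-x^\top(\theta\mathcal B+\frac12\Pi-6\theta^2A^\top A)x\le0$. It vanishes only if $x=0$, and then only if $Jz=y=0$.

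On such vectors, the rest of $\xi^\top\Lambda\xi$ equals $z^\top(\varepsilon I-P)z$. This is negative for $z\ne0$ when $\varepsilon$ is small, so Lemma A.2 provides $\lambda$. For the last claim, note that $\mathcal B+\Pi\succ0$ and that $\theta\mathcal B+\frac12\Pi\succeq\theta(\mathcal B+\Pi)$ for $\theta\le\frac12$. ∎

**Example 5.3.** Let $dx=x\,dW$, $J=2$ and $\mathbb T=\{1\}$. The second moment is multiplied by $4e$ in every period. Since $\log2>\frac12$, nonzero solutions also diverge almost surely. Yet $P=\varepsilon=1$ and $Z=3Z_0$ give

$$\xi^\top\Lambda\xi=-(5+6\tau)x^2+12xz-8z^2-3(x-y)^2,$$

which is negative definite on $[0,1]$.

When the noise is weak, the formal conditions can remain infeasible at low degree. The next result locates the degree at which they become feasible.

**Theorem 5.4.** *Let $N=1$ and $\mathbb T=\{1\}$. Fix constant matrices $A,J,B_l$ with $(\mathrm{col}(B_l),A)$ observable, and take $\sigma B_l$ as noise matrices. Let $d(\sigma)$ be the least degree in $\tau$ of a polynomial $Z$ that solves the formal conditions for some $P\succ0$ and $\varepsilon>0$. Then, as $\sigma\downarrow0$,*

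$$d(\sigma)\le(1+o(1))\,\frac{\log(1/\sigma)}{\log\log(1/\sigma)}.$$

*Suppose in addition that the system is antistable and nonresonant, in the following sense: all eigenvalues of $e^AJ$ have modulus greater than one, and no two eigenvalues of $A$, equal or not, sum to zero. Then*

$$d(\sigma)\sim\frac{\log(1/\sigma)}{\log\log(1/\sigma)}.$$

*Proof.* See Appendix B. ∎

Under the additional assumptions, the mean of every nonzero solution diverges. In that case $d(\sigma)$ is the first degree at which a false certificate exists.

## 6. Conclusion

For linear random flows with deterministic impulse times, the formal extension of the conditions of [1] remains necessary for the mean-square discrete-time condition. It is not sufficient, because it tests only the trajectories whose next sample is not random. The bordered conditions $\mathcal C(1)$ are necessary and sufficient, and the weight of their correction cannot be lowered. Feasibility of the formal conditions is therefore not in itself a proof of stability, even at degree one.

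## Appendix A. Proof of Theorem 3.1

### A.1. Preliminary results

Assume (5). Let $\ell(z,y)$ be the quadratic form given by the common value of its two sides, which may depend on $\theta$. Define

$$U_i(\tau,\xi)=\theta x^\top P_ix-(\theta-\tau)\big[z^\top(\Delta_i+\varepsilon I)z+y^\top Ky\big]+\xi^\top Z_i\xi-\ell(z,y).\tag{8}$$

Then

$$U_i(0,Jz,z,y)=\theta\big(z^\top P_iz-\varepsilon|z|^2-y^\top Ky\big),\qquad U_i(\theta,y,z,y)=\theta\,y^\top P_iy.\tag{9}$$

The $yy$-block of $\ell$ is $Z_i^{33}(0,\theta)$ for every $i$, and $\mathcal L\ell=0$. Hence

$$(\mathcal LU)_i=\Lambda_i,\qquad U_i^{13}=Z_i^{13},\qquad U_i^{33}=-G_i,\qquad(U_j-U_i)E_3=(Z_j-Z_i)E_3.\tag{10}$$

Conversely, let $U_i$ be any quadratic forms satisfying (9). Solving (8) for $Z_i$ with $\ell=0$ gives a solution of (5) in which both sides vanish.

For finite $\gamma$, the quadratic form of the matrix in (6) is

$$
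\begin{aligned}
q_i^\gamma(\xi,v,w)=\xi^\top\Lambda_i\xi&+\sum_l\big[2(B_{il}x)^\top Z_i^{13}v_l-\gamma\,v_l^\top G_iv_l\big]\\
&+\sum_{j\in\mathcal J_i}\pi_{ij}\big[2\xi^\top(Z_j-Z_i)E_3w_j-\gamma\,w_j^\top G_jw_j\big].
\end{aligned}
$$

The next lemma replaces the future sample by its conditional expectation and keeps track of the martingale increments. This device is standard for backward stochastic differential equations [11].

**Lemma A.1.** *Assume (5), and evaluate $b$ and $c$ from (3) along the trajectory. Then*

$$\theta\big[z^\top F_i(\theta)z+\varepsilon|z|^2+\hat y(0)^\top K\hat y(0)\big]=\mathbb E_{i,z}\int_0^\theta q^1_{r(\tau)}\big((x(\tau),z,\hat y(\tau)),b,c\big)\,d\tau.\tag{11}$$

*Proof.* Fix $z$, and let $f_i(\tau,x)=U_i(\tau,\xi)$ with $\xi=(x,z,M_ix)$. By the chain rule, $(\mathcal Lf)_i$ is the sum of $\xi^\top\Lambda_i\xi$ and three further contributions.

1. The drift of $M_ix$ contributes $-2\sum_{j\in\mathcal J_i}\pi_{ij}\,\xi^\top U_iE_3c_j$, by (2).
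2. Its diffusion contributes $\sum_l[2(B_{il}x)^\top U_i^{13}b_l+b_l^\top U_i^{33}b_l]$.
3. Its jumps contribute
$$\sum_{j\in\mathcal J_i}\pi_{ij}\big[U_j(\tau,\xi+E_3c_j)-U_j(\tau,\xi)\big]=\sum_{j\in\mathcal J_i}\pi_{ij}\big[2\xi^\top U_jE_3c_j+c_j^\top U_j^{33}c_j\big].$$

By (10), the total is $q_i^1(\xi,b,c)$. Dynkin's formula, together with (9) and $\hat y(\theta)=x(\theta)$, gives (11). ∎

We also need a uniform version of Finsler's lemma.

**Lemma A.2.** *Let $X$ and $Y\succeq0$ be continuous symmetric matrix functions on a compact set. Suppose that, at every point, $u^\top Xu<0$ for all nonzero $u\in\ker Y$. Then $X-\mu Y\prec0$ everywhere for all large $\mu$.*

*Proof.* The pairs consisting of a point and a unit vector $u$ with $u^\top Xu\ge0$ form a compact set. On this set, $u^\top Yu$ is bounded away from zero and $u^\top Xu$ is bounded above. Off this set, the inequality holds for every $\mu\ge0$. ∎

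### A.2. Proof of Theorem 3.1

The implication (c) ⇒ (b) is trivial.

**Proof of (b) ⇒ (a) for $\gamma\le1$.** Inequality (6) gives $\mathcal G_i\succeq0$, so $q_i^1\le q_i^\gamma\le0$. Since $K\succeq0$, identity (11) gives $F_i(\theta)\preceq-\varepsilon I$.

**Proof of (b) ⇒ (a′) for every $\gamma$.** Inequality (6) gives $\Lambda_i\preceq0$. If $Jz\in\mathcal N_i(\theta)$, then $b$ and $c$ vanish almost everywhere by (4). The integrand in (11) is then nonpositive, so $z^\top F_i(\theta)z\le-\varepsilon|z|^2$.

**Proof of (a) ⇒ (c) for $\gamma\le1$, and of (a′) ⇒ (c) for $\gamma>1$.**

*Step 1: choice of constants.* Define $\Xi_i(\theta)\succeq0$ and $\Upsilon_i(\theta)\succeq0$ by

$$z^\top\Xi_iz=\mathbb E_{i,z}\int_0^\theta\tau\,x^\top\Gamma_rx\,d\tau,\qquad z^\top\Upsilon_iz=\mathbb E_{i,z}\int_0^\theta|x|^2d\tau.$$

By Dynkin's formula, $F_i$, $\Xi_i$ and $\Upsilon_i$ are obtained by solving linear differential equations with continuous data. They are therefore continuous in $\theta$. By (4), $z\in\ker\Xi_i(\theta)$ if and only if $Jz\in\mathcal N_i(\theta)$.

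For $\lambda>0$, put $\mu=\lambda(1-1/\gamma)$, with $1/\infty=0$. We can choose $\lambda$ so that

$$\theta F_i(\theta)-\mu\,\Xi_i(\theta)\prec0\qquad\text{for all }i\text{ and all }\theta\in\mathbb T.\tag{12}$$

If $\gamma\le1$ and (a) holds, any small $\lambda$ works. If $\gamma>1$ and (a′) holds, any large $\lambda$ works by Lemma A.2.

For $\delta>0$, let $S_i:\mathcal D\to\mathbb S^n$ solve the linear terminal value problem

$$(\mathcal LS)_i=\mu\tau\Gamma_i-\delta I,\qquad S_i(\theta,\theta)=\theta P_i.$$

By Dynkin's formula,

$$R_i(\theta):=\theta(P_i-\varepsilon I)-J^\top S_i(0,\theta)J=-\theta F_i+\mu\Xi_i-\delta\Upsilon_i-\theta\varepsilon I.$$

Using (12), fix $\delta,\varepsilon>0$ so small that $R_i\succ0$ on $\mathbb T$ for all $i$. Choose $\alpha\ge0$ with $\sum_j\pi_{ij}R_j\preceq\alpha R_i$ for all $i$ and $\theta$, and set $\varphi=(1-\tau/\theta)e^{-\alpha\tau}$.

*Step 2: the functional.* Take $K=0$ and

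$$U_i=x^\top S_ix+\varphi\,z^\top R_iz-\lambda\tau|\eta_i|^2,\qquad\eta_i=M_ix-y.$$

These forms satisfy (9), so they define $Z_i$ for which both sides of (5) vanish. By (10),

$$Z_i^{13}=\lambda\tau M_i^\top,\qquad G_i=\lambda\tau I,\qquad\xi^\top(Z_j-Z_i)E_3=\lambda\tau c_j^\top.$$

Since $\eta_j=\eta_i+c_j$, equation (2) cancels the terms $\eta_i^\top c_j$ in the generator. This leaves

$$\big(\mathcal L(\tau|\eta|^2)\big)_i=|\eta_i|^2+\tau x^\top\Gamma_ix.$$

Now complete the squares in $v$ and $w$. The coefficient of $\tau x^\top\Gamma_ix$ becomes $\mu-\lambda+\lambda/\gamma=0$. Therefore

$$
\begin{aligned}
q_i^\gamma\le{}&-\delta|x|^2-\frac{e^{-\alpha\tau}}{\theta}z^\top R_iz-\lambda|\eta_i|^2\\
&-\gamma\lambda\tau\Big(\sum_l|v_l-b_l/\gamma|^2+\sum_{j\in\mathcal J_i}\pi_{ij}|w_j-c_j/\gamma|^2\Big).
\end{aligned}\tag{13}
$$

For $\gamma=\infty$, the first line of the right-hand side bounds $\xi^\top\Lambda_i\xi$. That line is negative definite in $\xi$, uniformly on $\mathcal D$.

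*Step 3: strictness.* For $\gamma=\infty$, the inequality is already strict. For finite $\gamma$, keep $Z_i$ and change $K$ to $\kappa I$. This adds

$$\kappa|y|^2-\gamma\kappa(\theta-\tau)\Big(\sum_l|v_l|^2+\sum_{j\in\mathcal J_i}\pi_{ij}|w_j|^2\Big)$$

to $q_i^\gamma$. For small $\kappa>0$, the new form is negative whenever $\xi\ne0$. If $\xi=0$, then $b=c=0$, and the form is negative for $(v,w)\ne0$ because $\lambda\tau+\kappa(\theta-\tau)>0$. So (6) is strict.

*Step 4: polynomials.* Approximate $\partial_\tau Z_i/\theta$ and $Z_i(0,\theta)/\theta$ uniformly by symmetric polynomial matrices, and integrate in $\tau$. This gives polynomials $\tilde Z_i$ that converge to $Z_i/\theta$ uniformly on $\mathcal D$, together with their $\tau$-derivatives. Put

$$Z_i^\sharp=\theta\tilde Z_i-(\theta-\tau)\,\mathrm{diag}\big(0_n,Y_1^\top\tilde Z_i(0,\theta)Y_1\big)-\tau\,\mathrm{diag}\big(0_n,Y_2^\top\tilde Z_i(\theta,\theta)Y_2\big).$$

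We have $Y_a^\top\mathrm{diag}(0_n,X)Y_a=X$ for $a=1,2$. Hence both sides of (5) vanish identically for $Z^\sharp$. Moreover, $Z_i^\sharp\to Z_i$ uniformly together with the $\tau$-derivative. The strict inequality (6) therefore holds for a good enough approximation, which proves (c). ∎

## Appendix B. Proof of Theorem 5.4

Write $h=\log(1/\sigma)/\log\log(1/\sigma)$ and $\mathcal B=\sum_lB_l^\top B_l$. The letter $C$ denotes constants that depend only on $A$, $J$ and the $B_l$.

### B.1. A preliminary result

For a vector or matrix polynomial $g$, put $[g]=\sum_j\|g^{(j)}(0)\|$. Taylor's formula and Leibniz's rule give

$$\sup_{[0,1]}\|g\|\le[g],\qquad[g']\le[g],\qquad[g\tilde g]\le2^{\deg g+\deg\tilde g}[g][\tilde g].$$

**Lemma B.1.** *Let $A$ be invertible and let $\mathcal I=[\frac14,\frac34]$. For all $k\ge1$ and all real vector polynomials $g,\tilde g$ of degree at most $k$,*

$$[g]\le C^k(k!)^2\,\big\|e^{A^\top\tau}g+\tilde g\big\|_{L^2(\mathcal I)}.$$

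*Proof.* Put $f=e^{A^\top\tau}g+\tilde g$ and $u=(A^\top+\partial_\tau)^{k+1}g$. Then $u$ is a polynomial of degree at most $k$, and $f^{(k+1)}=e^{A^\top\tau}u$. Let $\chi=(\tau-\frac14)(\frac34-\tau)$ and $\psi=\chi^{k+1}e^{-A\tau}u$. Integrating by parts $k+1$ times gives

$$\int_{\mathcal I}\chi^{k+1}|u|^2=(-1)^{k+1}\int_{\mathcal I}f^\top\psi^{(k+1)}.$$

Let $u_*$ be the maximum of $|u|$ on the complex disc $|\tau|\le2$. Cauchy's estimate on discs of radius one bounds the right-hand side by $C^kk!\,u_*\|f\|_{L^2(\mathcal I)}$.

Expansion in Legendre polynomials gives $u_*\le C^k\|u\|_{L^2[1/3,2/3]}$. Since $\chi$ is bounded below by a positive constant on $[\frac13,\frac23]$, the left-hand side is at least $C^{-k}u_*^2$. Hence $u_*\le C^kk!\,\|f\|_{L^2(\mathcal I)}$.

Cauchy's estimate at the origin gives $[u]\le2\,k!\,u_*$. Finally,

$$g=\sum_{j=0}^k(-1)^j\binom{k+j}{j}(A^\top)^{-k-1-j}u^{(j)},$$

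so $[g]\le C^k[u]$. ∎

### B.2. Proof of Theorem 5.4

**Proof of the upper bound.** Let $p_k$ be the numerator of the diagonal Padé approximant of degree $k$ to the exponential, normalized by $p_k(0)=1$. It is classical [14] that $p_k(s)\to e^{s/2}$ locally uniformly on $\mathbb C$, and that

$$e^sp_k(-s)-p_k(s)=\frac{(-1)^ks^{2k+1}}{(2k)!}\int_0^1t^k(1-t)^ke^{ts}\,dt.$$

Put $X=p_k((1-\tau)A)$, $H=p_k(-(1-\tau)A)$ and $\mathcal E=He^{(1-\tau)A}-X$. On $[0,1]$ we then have $\|\mathcal E\|+\|\mathcal E'\|\le C^k/(2k)!$.

Fix an integer $\nu\ge\|A\|+2$. As $k\to\infty$, we have $H'H^{-1}\to A/2$ and $X\to e^{(1-\tau)A/2}$ uniformly. So, for large $k$, we have $2\|H'H^{-1}\|\le\nu-1$ and $X^\top X\succeq\beta I$, with $\beta>0$ independent of $k$.

With $y$ held fixed, the drift of $\eta=Xx-Hy$ is $H'H^{-1}\eta+\rho x$, where

$$\rho=H'H^{-1}\mathcal E-\mathcal E'-\mathcal EA,\qquad\|\rho\|\le C^k/(2k)!.$$

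Consequently,

$$\mathcal L\big(-\tau^\nu|\eta|^2\big)\le-\tau^\nu|\eta|^2+2\tau^\nu|\eta||\rho x|-\beta\sigma^2\tau^\nu x^\top\mathcal Bx\le|\rho x|^2-\beta\sigma^2\tau^\nu x^\top\mathcal Bx.\tag{14}$$

Observability gives $\int_0^1\tau^\nu e^{A^\top\tau}\mathcal Be^{A\tau}d\tau\succ0$. For large $\mu$, the solution of $S'+\mathrm{He}(SA)=\mu\tau^\nu\mathcal B-I$ with $S(1)=I$ therefore satisfies $S(0)\prec0$. Approximating $S'$ uniformly, we obtain a polynomial $S$, independent of $\sigma$ and $k$, such that

$$S(1)=I,\qquad S(0)\prec0,\qquad S'+\mathrm{He}(SA)\preceq\mu\tau^\nu\mathcal B-\tfrac12I.$$

Put $R=\frac12I-J^\top S(0)J\succ0$ and

$$U=x^\top Sx+(1-\tau)z^\top Rz-\frac{\mu}{\beta\sigma^2}\,\tau^\nu|\eta|^2.$$

Since $X(1)=H(1)=I$, this form satisfies (9) with $P=I$, $\varepsilon=\frac12$ and $K=0$. The corresponding $Z$ has degree at most $2k+O(1)$. By (14),

$$\mathcal LU\le\Big(-\frac12+C\sigma^2+\frac{\mu\|\rho\|^2}{\beta\sigma^2}\Big)|x|^2.$$

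For small $\sigma$, this is nonpositive once $C^k/(2k)!$ is below a fixed multiple of $\sigma$. By Stirling's formula, $2k=(1+o(1))h$ suffices.

**Proof of the lower bound.** The additional assumptions make $A$ and $J$ invertible. Let $(P,Z,\varepsilon)$ solve the formal conditions with $K=0$ and $\deg Z\le2k+1$, where $k\ge1$. Define $U$ by (8), and put

$$S=U^{11},\qquad D=-\Lambda\succeq0,\qquad Q=e^AJ,\qquad V(\tau)=\mathrm{col}(e^{A\tau}J,\,I,\,Q).$$

Along the noise-free curve $\xi=V(\tau)z$,

$$\frac{d}{d\tau}U=-\xi^\top D\xi-\sigma^2\sum_l(B_lx)^\top SB_lx.$$

Integrating and using (9) gives

$$Q^\top PQ-P+\varepsilon I+\int_0^1V^\top DV\,d\tau\preceq C\sigma^2\|S\|_\infty I,$$

where $\|S\|_\infty=\sup_{[0,1]}\|S\|$. The series $\Omega=\sum_{j\ge0}Q^{-j}(Q^{-j})^\top$ converges by antistability. It satisfies $\Omega\succeq I$ and $Q\Omega Q^\top\succeq\Omega$. Taking the trace against $\Omega$ therefore yields

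$$n\varepsilon+\int_0^1\operatorname{tr}(V^\top DV)\,d\tau\le C\sigma^2\|S\|_\infty.\tag{15}$$

In particular, $S\ne0$.

We next use the matrix Markov–Lukács theorem [13]. A real symmetric polynomial matrix of degree at most $2k+1$ that is positive semidefinite on $[0,1]$ is a finite sum $\sum_a\omega_af_af_a^\top$. Here each $\omega_a$ is $\tau$ or $1-\tau$, and each $f_a$ is a real vector polynomial of degree at most $k$.

Apply this to $D$, and let $g_a$ be the first block of $f_a$. Since $J$ is invertible, we can write $V^\top f_a=J^\top(e^{A^\top\tau}g_a+\tilde g_a)$ with $\tilde g_a$ a polynomial of degree at most $k$. Also, $\omega_a\ge\frac14$ on $\mathcal I$. Lemma B.1 and (15) now give

$$[D^{11}]\le C^k\sum_a[g_a]^2\le C^k(k!)^4\sigma^2\|S\|_\infty.\tag{16}$$

Finally, $-D^{11}=S'+\mathcal T_\sigma S$, where $\mathcal T_\sigma S=\mathrm{He}(SA)+\sigma^2\sum_lB_l^\top SB_l$. Nonresonance makes $\mathcal T_0$ invertible, so $\|\mathcal T_\sigma^{-1}\|\le C$ for small $\sigma$. Because $S$ is a polynomial of degree at most $2k+1$,

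$$S=-\sum_{j=0}^{2k+1}(-1)^j\,\mathcal T_\sigma^{-j-1}\,\partial_\tau^jD^{11}.$$

Together with (16), this gives

$$\|S\|_\infty\le[S]\le C^k[D^{11}]\le C^k(k!)^4\sigma^2\|S\|_\infty.$$

Since $S\ne0$, we conclude that $\log(1/\sigma)\le2k\log k+O(k)$. This forces $2k\ge(1-o(1))h$. Taking $k=\max(1,\lfloor d(\sigma)/2\rfloor)$ completes the proof. ∎
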